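# Minimax Regret of Markov Policies in Uncertain MDPs: Every Regular, Efficiently Computable Growth Rate Occurs with Two Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertain Markov Decision Process (MDP) is often described by a finite set of sampled models and solved by a Markov policy that minimizes the maximum regret over the samples. We ask how this minimax regret can grow with the horizon $H$ when the samples are fixed and time-invariant. Related finite decision problems have either a short list of possible rates or only rational exponents. We show that this problem has neither.

Let $f$ be nondecreasing and unbounded, with $f(H)/H$ nonincreasing. Suppose that $\log f(2^n)$ can be computed, up to an additive constant, in polynomial time and linear space from the binary digits of $n$. We construct an uncertain MDP with two samples and known rewards whose minimax regret over Markov policies is $\Theta(f(H))$. Examples include $H^{1/\pi}$, $2^{\sqrt{\log H}}$, $H/\log H$ and $\log^* H$.

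We also determine the possible exponents exactly. A number $\alpha$ is the regret exponent of an uncertain MDP with rational data if and only if it is the limit of a computable sequence of rationals in $[0,1]$. The exponent need not exist, and we characterize the possible pairs of lower and upper exponents. The same rates occur for the optimal total cost of finite unobservable MDPs.

## 1. Introduction

The parameters of an MDP are rarely known exactly. Robust planning protects against this by maximizing the worst case value (Iyengar, 2005; Nilim & El Ghaoui, 2005). Minimax regret is a less pessimistic criterion, which compares a policy in each model with the best policy for that model (Regan & Boutilier, 2009; Xu & Mannor, 2009).

Ahmed, Varakantham, Lowalekar, Adulyasak, and Jaillet (2017) extended this criterion to uncertain transitions that are dependent across states. Their input is a finite set of sampled MDPs and a horizon $H$. Their output is a Markov policy, that is, a possibly randomized action for each state and decision epoch. They give a mixed integer program and two myopic surrogates for finding it.

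This leaves a basic question about the quantity being optimized: how does it depend on the horizon? The answer determines whether the loss per epoch vanishes, how fast it does so, and whether an error bound that is linear in $H$ says anything.

Neighbouring problems suggest that the answer should be a short list. Finite partial monitoring games have four regret rates, up to logarithmic factors (Bartók, Foster, Pál, Rakhlin, & Szepesvári, 2014). Adaptive control of a finite family of ergodic MDPs has at most logarithmic regret (Agrawal, Teneketzis, & Anantharam, 1989). Discounted values of finite stochastic games have expansions with rational exponents (Bewley & Kohlberg, 1976).

We show that no such list exists for Markov policies. Our contributions are the following:

- **Rates.** Every nondecreasing, efficiently computable $f$ with $f(H)/H$ nonincreasing is, up to constants, the minimax regret of an uncertain MDP with two samples (Theorem 1).
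- **Unobservable MDPs.** Every such $f$ is also, up to constant factors, the optimal total cost of a finite MDP in which nothing is observed (Theorem 2).
- **Exponents.** For rational data, the possible regret exponents are exactly the limit computable numbers in $[0,1]$. The lower and upper exponents can differ, and we characterize the possible pairs (Theorem 3).

Probabilistic automata have long been known to verify computations (Freivalds, 1981; Condon & Lipton, 1989). That suffices for undecidability, but it does not by itself produce a prescribed rate. In our setting the verification uses up the horizon, its errors add to the regret, and a policy may keep reusing one short correct computation. Our construction forces the policy to present a computation that matches the accuracy it has reached so far. It also fixes the time needed for the next improvement to within a constant factor.

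Sections 2 and 3 give background and definitions. Section 4 defines uncertain MDPs and states the results. Section 5 constructs the verifier, Section 6 builds an unobservable MDP from it, and Section 7 converts that MDP into two samples. Section 8 treats exponents. Sections 9 and 10 contain related work and conclusions.

## 2. Background: Markov Decision Processes (MDPs)

An MDP is a tuple $\langle \mathcal S,\mathcal A,T,R,s_0\rangle$ with finite state and action sets, a transition function $T$, a reward function $R$ and a start state $s_0$ (Puterman, 1994). The available actions may depend on the state. The functions $T$ and $R$ do not depend on time.

A *Markov policy* $\pi$ gives a distribution $\pi^t(s,\cdot)$ over actions for every state $s$ and epoch $t$. Its value $v^H(\pi)$ is the expected total reward in epochs $0,\dots,H-1$.

### 2.1 Blind MDPs

A *blind* (unobservable) MDP has a finite state set $Q$, a finite alphabet $\Sigma$ of actions, rational transition probabilities $P$, a start state $q_0$ and a cost $\chi:Q\to\{0,1\}$. The controller observes nothing, so it simply chooses a word $w=w_0w_1\cdots$. With $q_{t+1}\sim P(q_t,w_t,\cdot)$, we write

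$$
J_H(w)=\sum_{t<H}\mathbb E\,\chi(q_t),\qquad \mathrm{val}(H)=\min_w J_H(w).
$$

## 3. Preliminaries

We write $\log$ for $\log_2$. The letters $c$ and $C$ denote positive constants that may depend on the instance and may change from line to line. A function or set of integers is *efficient* if one Turing machine computes it simultaneously in polynomial time and linear space, with inputs written in binary.

**Definition 1** *A function $f:[1,\infty)\to[1,\infty)$ is a **regular rate** if $f$ is nondecreasing and $f(H)/H$ is nonincreasing. It is **efficiently computable** if some efficient integer function of $n$ differs from $\log f(2^n)$ by a bounded amount.*

Up to constant factors, the following are all regular and efficiently computable: $H^\alpha(\log H)^\beta$ for rational $\alpha\in(0,1)$ and $\beta$, and $H^{1/\pi}$, $H/\log H$, $2^{\sqrt{\log H}}$, $\sqrt{\log H}$ and $\log^*H$.

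The construction uses a discrete form of this definition.

**Definition 2** *A **profile** is an efficient function $\varphi:\mathbb N\to\mathbb N$ with $\varphi(0)=0$ and $\varphi(n)-\varphi(n-1)\in\{0,1\}$ for all $n\ge1$. We call $n$ a **jump** if this difference is $1$.*

If we interpolate a profile linearly, then $f_\varphi(H)=2^{\varphi(\log H)}$ is a regular, efficiently computable rate. The converse also holds.

**Proposition 1** *For every regular, efficiently computable rate $f$ there is a profile $\varphi$ with $f=\Theta(f_\varphi)$.*

**Proof.** See Appendix A. ■

## 4. Uncertain MDPs and Main Results

An *uncertain MDP* is a finite set of samples $\xi_k=\langle T_k,R_k\rangle$ with common states, actions and start state. One sample is chosen at the start and stays in force throughout. The regret of $\pi$ in sample $k$ and the minimax regret are

$$
reg^H_k(\pi)=\max_{\pi'}v_k^H(\pi')-v_k^H(\pi),\qquad
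\mathrm{mmr}(H)=\min_{\pi}\max_k\ reg_k^H(\pi).
$$

The minimum is over randomized Markov policies, which may depend on $H$. This is the objective of Ahmed et al. (2017), for time-invariant samples and no discounting.

**Theorem 1** *Let $f$ be a regular, efficiently computable rate. There is an uncertain MDP with two samples, rational transition probabilities, and a common reward function with values in $\{-1,0\}$, such that*

$$
c\,f(H)-1\ \le\ \mathrm{mmr}(H)\ \le\ C f(H)\qquad\text{for all }H\ge1 .
$$

*One deterministic Markov policy attains the upper bound for all $H$. A history-dependent policy has regret zero in both samples.*

**Theorem 2** *Let $f$ be a regular, efficiently computable rate. There is a blind MDP with $\mathrm{val}(H)=\Theta(f(H))$. One infinite word attains this order for all $H$.*

The *lower* and *upper regret exponents* of an uncertain MDP are the $\liminf$ and $\limsup$ of $\log(1+\mathrm{mmr}(H))/\log H$. When they agree, we call their common value the *regret exponent*.

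**Theorem 3** *For real numbers $\underline\alpha$ and $\overline\alpha$, the following are equivalent.*

1. *They are the lower and upper regret exponents of an uncertain MDP with rational data.*
2. *They are the lower and upper regret exponents of such an uncertain MDP with two samples and a common reward function.*
3. *They are the $\liminf$ and $\limsup$ of a computable sequence of rationals in $[0,1]$.*

Thus the regret exponents are exactly the limit computable numbers in $[0,1]$. These include every computable number in $[0,1]$, and also uncomputable ones such as the halting probability of a universal machine. A single instance can have lower exponent $0$ and upper exponent $1$.

The proof of Theorem 1 has three steps:

1. We encode an efficient set of integer pairs by strings that a probabilistic finite automaton can check (Proposition 2).
2. We use these strings to control how fast the probability of paying a cost can fall in a blind MDP (Propositions 3–5).
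3. We use a second sample to make a Markov policy behave as if it were blind (Proposition 6).

## 5. Certificates for a Finite Automaton

A *test* is a finite automaton with rational transition probabilities. It reads a string $x$ and an end marker, and then accepts or rejects. We identify a test with its acceptance probability as a function of $x$.

**Proposition 2** *Let $\mathcal L$ be an efficient set of pairs $(\ell,u)$ of nonnegative integers, all satisfying $u\le4\ell$. There are an alphabet $\Gamma$, a set of nonempty **valid** strings over $\Gamma$, an integer $u(x)$ for each valid $x$, and three tests $a$ (approval), $v$ (veto) and $e$ (alarm), with the following properties.*

*(i) If $x$ is valid, then $(|x|,u(x))\in\mathcal L$ and*

$$
a(x)=2^{-|x|},\qquad v(x)=a(x)/9,\qquad e(x)=a(x)\,2^{-u(x)} .
$$

*(ii) If $x$ is not valid, then $a(x)\le v(x)\le 1/9$.*

*(iii) There is an $\ell_0$ such that every $(\ell,u)\in\mathcal L$ with $\ell\ge\ell_0$ equals $(|x|,u(x))$ for some valid $x$.*

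**Proof.** *A register machine.* Consider machines with a finite control and finitely many registers that hold nonnegative integers. In one step, the machine observes the parity of each register and whether it is $0$, $1$ or larger. It then changes its control state and replaces each register value $y$ by $y$, $2y$, $2y+1$ or $\lfloor y/2\rfloor$.

We build such a machine to decide $\mathcal L$. On input $(\ell,u)$, two input registers hold $\lfloor \ell/20\rfloor$ and $\lfloor u/20\rfloor$, and the control holds the two remainders. All other registers are work registers and hold $1$.

A work register stores a stack of bits behind a leading $1$. We spread each logical stack over $d$ work registers in rotation, and the control remembers which of them holds the top bit. The machine halves both input registers at every step and pushes the removed bits onto two stacks. Once the input registers are zero, it simulates the Turing machine for $\mathcal L$, using two stacks for each tape.

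If $u\le4\ell$, the run has $(\log\ell)^{O(1)}$ steps and every stack has height $O(\log\ell)$. Fix $d$ so large that every work register stays $O(\sqrt\ell)$. The values of the input registers, summed over the whole run, are at most $2(\ell+u)/20\le \ell/2$.

*Valid strings.* Write a configuration as a header letter followed by the register values in unary, each ended by a comma. The header names the control state and the observations of all registers. A *transcript* is a sequence of configurations followed by any number of blanks.

Call $x$ valid if it is a transcript of the acc␣epting run on some input $(\ell,u)$ with $\ell=|x|$, and set $u(x)=u$. For $(\ell,u)\in\mathcal L$, the run takes at most $\ell/2+\sqrt\ell\,(\log \ell)^{O(1)}$ letters to write. For large $\ell$ it can therefore be padded to length exactly $\ell$. This proves (iii).

*Reduction to linear equations.* A deterministic finite automaton can check the following:

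- the string has the format of a transcript;
- the first configuration is an initial one and the last is accepting;
- each header reports the correct observations;
- the control states follow the program.

The remaining conditions for validity are linear equations. For each step and each register, the consecutive values $y,y'$ must satisfy $y'=y$, $y'=2y+i$ or $y=2y'+i$, where $i\in\{0,1\}$. The earlier header determines which equation applies. One further equation says that $|x|$ is $20$ times the initial value of the first input register, plus its remainder.

Write each equation as $\delta=0$, where $\delta$ is a sum of integer contributions from the letters in an interval of $x$. The automaton knows each contribution when it reads the letter. Only a bounded number of these intervals cover any one letter, and the absolute contributions of a letter sum to at most a constant $D$.

Fix a rational $\theta>1$ with $\theta^D\le2$, and an integer $M$ with $\theta^M\ge18$. Let the deterministic automaton also check that every $\delta$ is divisible by $M$. Call $x$ *plausible* if it passes all of these deterministic checks. A plausible string is either valid or has an equation with $|\delta|\ge M$.

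*The tests.* All three tests reject implausible strings. Below, a test that fails to "survive" moves to a rejecting state.

The test $a$ survives each letter with probability $1/2$. The test $e$ does the same, and in addition survives $u$ fair coin tosses. It performs twenty of them for each unary digit of the initial second input register, and the remainder at the first header.

The test $v$ draws an independent uniform sign for each equation when its interval begins. At each letter it survives with probability $\tfrac12\theta^{z}$, where $z$ is the sum of the signed contributions of that letter. This probability is at most $1$ because $|z|\le D$. If it survives to the end, it accepts with probability $1/9$. Hence, for plausible $x$,

$$
v(x)=\frac{2^{-|x|}}{9}\prod_{\text{equations}}\frac{\theta^{\delta}+\theta^{-\delta}}2 .
$$

Every factor in the product is at least $1$. If $x$ is valid, all factors equal $1$. Otherwise some factor is at least $\theta^M/2\ge9$. This proves (i) and (ii). ■

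## 6. A Blind MDP with a Prescribed Rate

In this section we prove Theorem 2. By Proposition 1, we may assume that $f=f_\varphi$ for a profile $\varphi$.

### 6.1 Construction

Define

$$
b(n)=n-\varphi(n)+16,\qquad \tau(n)=\frac{2^n}{b(n)\,2^{b(n)/8}} . \tag{1}
$$

The function $b$ is nondecreasing, has increments in $\{0,1\}$, and is at least $16$. It follows that $\tau$ is increasing.

Our aim is that, for every jump $n$, about $2^n$ steps are needed to push the probability of paying a cost much below $2^{-b(n)}$. These steps cost about $2^{\varphi(n)}$ in total.

Let $\mathcal L$ consist of the pairs $(\ell,u)$ with $u\le4\ell$ such that

$$
b(n)\,2^{b(n)}\le2^u\ \Longrightarrow\ \tau(n)\le \ell\,2^\ell\qquad\text{for every jump }n. \tag{2}
$$

Appendix B shows that $\mathcal L$ is efficient. Take $\Gamma$, $a$, $v$ and $e$ from Proposition 2.

The blind MDP has alphabet $\Sigma=\Gamma\cup\{\#,\diamond\}$. Every word splits into *blocks*

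$$
B=x_1\#x_2\#\cdots\#x_r\diamond,\qquad x_i\in\Gamma^*,
$$

possibly followed by an unfinished block. On each $x_i$, the MDP runs the three tests with fresh, independent randomness. It remembers whether the current block has produced an approval, a veto and an alarm.

The state also has a flag, which is initially *on*. The cost is $1$ when the flag is on and $0$ when it is off. The flag changes only at the letter $\diamond$, as follows:

- If the flag is on and there was no veto, it is turned off with probability $1/2$.
- If the flag is off, a fair coin is tossed. On heads, it is turned on if there was no approval. On tails, it is turned on if there was an alarm but no veto.

All other memory is then cleared. For a block $B$, put

$$
G=\prod_i\big(1-v(x_i)\big),\qquad Z=\prod_i\big(1-a(x_i)\big),\qquad E=1-\prod_i\big(1-e(x_i)\big).
$$

Note that $G>0$. Let $\mu$ be the probability that the flag is on. It is constant during the block, and afterwards it becomes

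$$
\mu'=\mu(1-p)+(1-\mu)\bar p,\qquad p=\frac G2,\qquad \bar p=\frac{Z+GE}2 . \tag{3}
$$

If $\mu_t$ is its value after $t$ letters, then $J_H(w)=\sum_{t<H}\mu_t$.

To reduce a small $\mu$, a block needs both $Z/G$ and $E$ to be small. Only valid strings can reduce $Z/G$. Keeping $E$ small requires most of their weight to have a large $u(x)$, and then (2) forces them to be long.

### 6.2 Lower Bound

**Proposition 3** *Let $n$ be a jump and let $b=b(n)$. If a block $B$ starts with $\mu\le2^{-b-5}$ and ends with $\mu'<\mu$, then $|B|\ge2^n p$.*

**Proof.** By (3) and $1-\mu\ge1/2$, we have $Z+GE<2\mu G$. Therefore

$$
Z/G<2\mu,\qquad \sum_i e(x_i)\le-\ln(1-E)\le 2E<4\mu . \tag{4}
$$

Let $W$ be the sum of $a(x_i)$ over the valid strings in $B$. A valid string has $u(x)\le4|x|$, so $e(x)\ge a(x)^5$. By (4), every valid string in $B$ has $a(x)\le\eta$, where $\eta=(4\mu)^{1/5}<1/2$.

By Proposition 2(ii), an invalid string contributes a factor of at least $1$ to $Z/G$. A valid string with approval probability $a$ contributes

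$$
\frac{1-a}{1-a/9}\ \ge\ \exp\big(-a-a^2+a/9\big).
$$

Hence $Z/G\ge\exp(-(8/9+\eta)W)$. Put $L=\ln(1/(2\mu))$, so that $L\ge(b+4)\ln2$. Then (4) gives

$$
W\ \ge\ \frac{L}{8/9+\eta}\ \ge\ \frac98L-\frac{81}{64}L\eta\ \ge\ \frac98L-3 .
$$

The last step uses $L\eta=2^{1/5}L\exp(-L/5)\le2.2$. We draw two conclusions:

$$
W\ge\frac{3b}4,\qquad
G\le \exp(-W/9)\le \exp(1/3)\,2^{-(b+4)/8}\le2^{-b/8}. \tag{5}
$$

Call a valid string *low* if $2^{u(x)}<b2^b$, and *high* otherwise. By (4),

$$
\sum_{x_i\text{ low}}a(x_i)\ \le\ b2^b\sum_i e(x_i)\ \le\ 4\mu\,b2^b\ \le\ b/8 .
$$

So the high strings contribute at least $b/2$ to $W$. By (2), each high string satisfies $|x|=a(x)\,|x|2^{|x|}\ge a(x)\tau(n)$. Using (1) and (5),

$$
|B|\ \ge\ \frac b2\,\tau(n)\ =\ 2^n\,\frac{2^{-b/8}}2\ \ge\ 2^np .\qquad ■
$$

**Proposition 4** *Let $N=\lfloor\log H\rfloor$. Every word $w$ has $J_H(w)\ge2^{\varphi(N)-24}$.*

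**Proof.** If $\varphi(N)=0$, this follows from $\mu_0=1$. Otherwise let $n\le N$ be the last jump, so that $\varphi(n)=\varphi(N)$, and let $b=b(n)$.

Suppose that $\mu_t\le2^{-b-7}$ holds for the first time at time $t$. Consider the last block before time $t$ that starts with $\mu>2^{-b-5}$. Since $p\le1/2$, it ends with $\mu>2^{-b-6}$.

All later blocks up to time $t$ start with $\mu\le2^{-b-5}$, and together they reduce $\mu$ by more than half. Each block satisfies $\mu'\ge\mu(1-p)$. So those among them that decrease $\mu$ have $\prod(1-p)<1/2$, and hence $\sum p>1/2$. By Proposition 3, their total length exceeds $2^{n-1}$.

Thus $\mu_t>2^{-b-7}$ for all $t<2^{n-1}$. Since $2^{n-1}\le H$, we get $J_H(w)\ge2^{n-b-8}=2^{\varphi(N)-24}$. ■

### 6.3 Upper Bound

**Proposition 5** *There is an infinite word $w$ with $J_H(w)\le C\,2^{\varphi(\lfloor\log H\rfloor)}$ for all $H$.*

**Proof.** Let $b_0=\max\{16,4\ell_0\}$. The word consists of phases $b=b_0,b_0+1,\dots$, and phase $b$ will bring $\mu$ down to at most $2^{-b-1}$.

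*One phase.* Let $u_b=b+\lceil\log b\rceil+3$, so that $8b2^b\le2^{u_b}<16b2^b$. Let $\ell_b$ be the least $\ell$ with $(\ell,u_b)\in\mathcal L$. If there is no such $\ell$, the word continues with a letter of $\Gamma$ forever, and $\mu$ never changes again.

Otherwise $\ell_b\ge u_b/4\ge\ell_0$, so there is a valid $x$ with $|x|=\ell_b$ and $u(x)=u_b$. Write $a=2^{-\ell_b}\le2^{-b/4}$. Let $B$ consist of $r$ copies of $x$, where $r$ is the least integer such that

$$
W:=ra\ \ge\ \tfrac98(b+3)\ln2 .
$$

Since $b\ge16$, we have $W\le b$ and $Wa\le1$. Hence

$$
\frac ZG\le\Big(1-\frac{8a}9\Big)^r\le2^{-b-3},\qquad
E\le W2^{-u_b}\le2^{-b-3},\qquad
G\ge\exp\Big(-\frac W9-Wa\Big)\ge c\,2^{-b/8}.
$$

So $\bar p\le2^{-b-2}p$, and (3) gives

$$
\mu'-2^{-b-2}\le(1-p)\big(\mu-2^{-b-2}\big).
$$

Phase $b$ repeats $B$ exactly $\lceil b_0/p\rceil$ times. This multiplies any excess of $\mu$ over $2^{-b-2}$ by at most $\exp(-b_0)\le2^{-b_0-2}$. By induction, phase $b$ ends with $\mu\le2^{-b-1}$, and

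$$
\mu\le2^{b_0-b}\quad\text{from the start of phase $b$ onwards.} \tag{6}
$$

Since $|B|=r(\ell_b+1)\le2b\,\ell_b2^{\ell_b}$, the phase lasts at most $Cb\,2^{b/8}\ell_b2^{\ell_b}$ steps. Its cost is therefore at most

$$
C\,b\,2^{-7b/8}\,\ell_b2^{\ell_b}. \tag{7}
$$

*Total cost.* Let $N=\lfloor\log H\rfloor$. By (6), the part of the first $H$ steps that lies in phases $b\ge b(N)-3$ costs at most $CH2^{-b(N)}\le C2^{\varphi(N)}$.

Now let $b\le b(N)-4$. A jump $n$ that satisfies the premise of (2) for $u=u_b$ has $b(n)\le b+3<b(N)$, and so $n<N$. There are finitely many such jumps, so $\ell_b$ exists. By minimality, either $\ell_b=\lceil u_b/4\rceil$, or one of these jumps has $\tau(n)>(\ell_b-1)2^{\ell_b-1}\ge\ell_b2^{\ell_b}/4$. In both cases,

$$
\ell_b2^{\ell_b}\ \le\ Cb^22^{b/4}+4\sum_{\substack{\text{jumps }n<N\\ b(n)\le b+3}}\tau(n).
$$

Substitute this into (7) and sum over $b$. The first term gives the convergent series $C\sum_b b^32^{-5b/8}$. The second gives at most

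$$
C\sum_{\text{jumps }n<N}\tau(n)\sum_{b\ge b(n)-3}b\,2^{-7b/8}
\ \le\ C\sum_{\text{jumps }n<N}\tau(n)\,b(n)\,2^{-7b(n)/8}
\ \le\ C\sum_{\text{jumps }n<N}2^{\varphi(n)} .
$$

Different jumps have different values of $\varphi$, so the last sum is at most $2\cdot2^{\varphi(N)}$. ■

Propositions 4 and 5 prove Theorem 2.

## 7. From a Blind MDP to Two Samples

A Markov policy observes the state, so it could use different letters in different states of the blind MDP. We add a second sample that penalizes this.

Let $\Sigma^+=\Sigma\cup\{\bot\}$. The states of the uncertain MDP are *start*, *home*, *safe*, *fail*, the elements of $Q$, and the *check states* $Q\times\Sigma^+$. The following transitions are common to both samples:

- The states *safe* and *fail* are absorbing.
- At $q\in Q$, action $\sigma\in\Sigma^+$ leads to $(q,\sigma)$.
- At *home*, action $\sigma\in\Sigma$ leads to a uniformly random check state $(q,\sigma')$ with $\sigma'\ne\sigma$.

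The state *start* has a single action. A check state has two actions, *confirm* and *deny*. Table 1 gives the transitions on which the samples differ.

| State and action | Sample 1 | Sample 2 |
|---|---|---|
| *start* | $q_0$ | *home* |
| $(q,\sigma)$ with $\sigma\in\Sigma$, *confirm* | drawn from $P(q,\sigma,\cdot)$ | *fail* |
| $(q,\bot)$, *confirm* | *safe* | *fail* |
| any check state, *deny* | *fail* | *home* |

Table 1: Next states in the two samples

The reward is $-1$ at *fail*. It is $-\chi(q)$ for confirming $(q,\sigma)$ with $\sigma\in\Sigma$. All other rewards are $0$.

**Proposition 6** *Let $m=\lfloor(H-1)/2\rfloor$ and $\Lambda=|Q||\Sigma|$. Then*

$$
\frac{\mathrm{val}(m)-2}{2\Lambda}\ \le\ \mathrm{mmr}(H)\ \le\ \mathrm{val}(m).
$$

**Proof.** Both samples have optimal value $0$. In sample 1, play $\bot$ and confirm. In sample 2, always deny. So regret equals expected total cost, where cost is negated reward.

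Call epochs $2i+1$ and $2i+2$ *round $i$*. The horizon contains the complete rounds $0,\dots,m-1$.

*Upper bound.* Given a word $w$, play $w_i$ in round $i$ at *home* and at every state of $Q$. Confirm $(q,\sigma)$ exactly when $\sigma=w_i$. The regret is $J_m(w)$ in sample 1 and $0$ in sample 2.

*Lower bound.* The sum of the two regrets is affine in each distribution $\pi^t(s,\cdot)$ separately. It is therefore minimized by a deterministic Markov policy, and it suffices to bound this sum for such a policy.

Let $w_i$ be the action of the policy at *home* in round $i$. Let $j<m$ be the first round in which it confirms some $(q,\sigma)$ with $\sigma\ne w_j$. If there is no such round, put $j=m$.

Suppose $j<m$. In sample 2, the process reaches round $j$ at *home* and then fails with probability at least $1/\Lambda$. Hence

$$
reg_2^H\ge(m-j-1)/\Lambda .
$$

This inequality also holds trivially when $j=m$.

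In sample 1, in each round $i<j$, the process either takes the blind transition for $w_i$ or ends at *fail*. Couple it with the blind MDP run on $w$. The costs agree before a failure. In the round of a failure, the process saves at most one unit. In every later round it pays at least one unit. Hence

$$
reg_1^H\ \ge\ J_j(w)-1\ \ge\ \mathrm{val}(m)-(m-j)-1 .
$$

Adding the two bounds gives $reg_1^H+\Lambda\, reg_2^H\ge\mathrm{val}(m)-2$. So the sum of the regrets is at least $(\mathrm{val}(m)-2)/\Lambda$ for every Markov policy. The larger regret is at least half of the sum. ■

**Proof of Theorem 1.** Apply Proposition 6 to the blind MDP of Theorem 2. For $H\ge3$ we have $H/4\le m\le H$, so regularity gives $f(H)/4\le f(m)\le f(H)$. Smaller horizons are covered by the choice of constants. The infinite word of Proposition 5 gives one policy for all horizons. Finally, the state at epoch 1 reveals the sample, so a history-dependent policy can act optimally in both samples. ■

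## 8. Regret Exponents

**Proof of Theorem 3.** Statement 2 implies statement 1 trivially.

*Statement 1 implies statement 3.* For a given $H$, each regret is a polynomial in the action probabilities, with computable rational coefficients. So $\mathrm{mmr}(H)$ can be computed to any accuracy by a grid search. Approximate $\log(1+\mathrm{mmr}(H))/\log H$ to within $1/H$, and clip the result to $[0,1]$. Since $0\le\mathrm{mmr}(H)\le CH$, this changes neither the $\liminf$ nor the $\limsup$.

*Statement 3 implies statement 2.* Take a machine that prints the sequence. Let $\alpha_j$ be the last term that it has finished printing after $j$ steps, or $0$ if there is none. The sequence $(\alpha_j)$ has the same $\liminf$ and $\limsup$ as the original one.

Put $n_0=0$ and $n_j=2^{j^2}$ for $j\ge1$. Define $\varphi(0)=0$ and

$$
\varphi(n)=\varphi(n_j)+\lfloor\alpha_j(n-n_j)\rfloor\qquad\text{for }n_j\le n\le n_{j+1}.
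$$

The increments of $\varphi$ lie in $\{0,1\}$. Computing $\varphi(n)$ requires $O(\sqrt{\log n})$ steps of the printing machine and arithmetic on $O(\log n)$-bit integers. So $\varphi$ is a profile.

Since $n_j/n_{j+1}\to0$, we have $\varphi(n_{j+1})/n_{j+1}=\alpha_j+o(1)$. For $n_j\le n\le n_{j+1}$ with $j\ge1$, the ratio $\varphi(n)/n$ is within $1/n$ of a convex combination of $\varphi(n_j)/n_j$ and $\alpha_j$. Therefore $\varphi(n)/n$ has $\liminf$ $\underline\alpha$ and $\limsup$ $\overline\alpha$. Now apply Theorem 1 to $f_\varphi$. ■

The same method shows that there is no computable gap above bounded regret or below linear regret.

**Corollary 1** *Let $h:\mathbb N\to\{1,2,\dots\}$ be computable, nondecreasing and unbounded. There is a two-sample instance whose minimax regret is unbounded and $O(h(H))$. There is another whose minimax regret is $o(H)$ and $\Omega(H/h(H))$.*

**Proof.** Take a machine that, for $k=1,2,\dots$ in turn, finds and prints in binary an integer $m_k$ with $h(m_k)\ge2^k$. Let $\varphi(n)$ be the number of integers it has printed after $\lfloor\log(n+1)\rfloor$ steps. Each of these integers is at most $n$, so $2^{\varphi(n)}\le h(2^n)$. Both $\varphi(n)$ and $n-\varphi(n)$ are unbounded profiles. Apply Theorem 1 to each of them. ■

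## 9. Related Work

Three lines of research are closest to this paper.

### 9.1 Planning with a Finite Set of Models

Our objective and policy class are those of Ahmed et al. (2017). Later work has developed algorithms for minimax regret (Rigter, Lacerda, & Hawes, 2021; Lutz, Vos, Spaan, & Lukina, 2026) and complexity bounds for it (Engelen, Junges, Pérez, & Suilen, 2026). These results concern the computation of a policy for a given instance, rather than the dependence of the optimum on the horizon.

Steimle, Kaufman, and Denton (2021) proved that optimizing a Markov policy over several models is NP-hard. Making two models demand opposite actions at a shared state is the standard device in such reductions, and Section 7 uses it as well.

History-dependent policies behave very differently from Markov policies. For them, the value-one problem over a finite set of MDPs is decidable (Chatterjee, Doyen, Raskin, & Sankur, 2025).

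### 9.2 Growth and Convergence Rates

Instance-dependent regret bounds for adaptive policies in ergodic or communicating MDPs are logarithmic (Agrawal et al., 1989; Boone & Maillard, 2025). In partial monitoring, Lattimore (2022) obtained every exponent in $[1/2,1]$ by allowing infinitely many outcomes. Our instances are finite and rational.

For finite partially observable MDPs, the optimal average payoff over $H$ steps converges (Rosenberg, Solan, & Vieille, 2002). Its limit cannot be approximated by an algorithm (Madani, Hanks, & Condon, 2003). Particular examples with square-root behaviour underlie the counterexample of Ziliotto (2016). Theorem 2 shows that the convergence error can be $\Theta(f(H)/H)$ for any sublinear, regular and efficiently computable $f$. We know of no earlier result that realizes a general prescribed rate in either model.

### 9.3 Computation in Probabilistic Automata

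The veto test is a variant of the equality test of Freivalds (1981), which Condon and Lipton (1989) applied to machine transcripts. The competition between two exponentially small probabilities, over blocks whose length the controller chooses, is adapted from Gimbert and Oualhadj (2010). What we add is the alarm, which ties the transcript to the current probability of paying a cost, and the calibration (1)–(2), which makes the bounds match up to constant factors.

The form of our results follows realization theorems in other fields, for Dehn functions of groups (Sapir, Birget, & Rips, 2002) and for entropies of shifts of finite type (Hochman & Meyerovitch, 2010).

## 10. Conclusions

We have shown that, for Markov policies, two fixed samples with known rewards can produce any regular, efficiently computable growth rate of the minimax regret. For rational data, we have also determined exactly which lower and upper exponents occur. In our instances a policy that remembers the sample has no regret, so the entire rate is caused by the restriction to Markov policies.

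Two limitations remain. First, Theorem 3 is an exact characterization, but Theorem 1 gives only a sufficient condition at the finer scale of constant factors. Second, our instances use absorbing states and uncertainty that is dependent across states. We do not know which rates occur when every sample is communicating, or when the uncertainty is independent across state-action pairs.

## Appendix A. Proof of Proposition 1

Let $\psi(n)=\log f(2^n)$. By regularity,

$$
0\le\psi(n')-\psi(n)\le n'-n\qquad\text{for }n\le n'. \tag{8}
$$

Let $\tilde\psi$ be an efficient integer function with $|\tilde\psi-\psi|\le K$, where $K\ge\psi(0)$.

Set $\varphi(0)=0$. Define $\varphi$ first at $1,2,4,8,\dots$, and then inside each interval $[2^i,2^{i+1}]$ by repeated bisection. At a new point $n$, let $n^-<n<n^+$ be the nearest points already defined. Let $\varphi(n)$ be the integer closest to $\tilde\psi(n)$ in the interval

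$$
\Big[\max\{\varphi(n^-),\ \varphi(n^+)-(n^+-n)\},\ \ \min\{\varphi(n^+),\ \varphi(n^-)+(n-n^-)\}\Big].
$$

When $n$ is a power of two, omit the terms that involve $n^+$.

By induction, this interval is nonempty and $\varphi$ satisfies (8). Suppose that $|\varphi-\psi|\le K$ at $n^-$ and $n^+$. By (8), the left endpoint is at most $\psi(n)+K$ and the right endpoint is at least $\psi(n)-K$. So $|\varphi(n)-\psi(n)|\le K$ as well.

Computing $\varphi(n)$ takes $O(\log n)$ such steps, and only the two current neighbours need to be stored. Thus $\varphi$ is a profile. Finally, $f(2^N)\le f(H)\le2f(2^N)$ for $N=\lfloor\log H\rfloor$, so $f=\Theta(f_\varphi)$. ■

## Appendix B. The Set $\mathcal L$ Is Efficient

First check that $u\le4\ell$. The function $\tau$ is increasing and $b$ is nondecreasing. So (2) holds if and only if the first jump $n$ with $\tau(n)>\ell2^\ell$, if there is one, satisfies $b(n)2^{b(n)}>2^u$.

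Since $b(n)\le n+16$, we have $\tau(n)\ge c\,2^{n/2}$. Hence the least $n_1$ with $\tau(n_1)>\ell2^\ell$ is $O(\ell+1)$, and binary search finds it. Each comparison uses the equivalence

$$
\tau(n)\le\ell2^\ell\iff 2^{\,8n-8\ell-b(n)}\le\big(\ell\,b(n)\big)^8 .
$$

This compares an exponent with the bit length of an $O(\log\ell)$-bit integer.

Since $\varphi$ is monotone, a second binary search finds the first jump $n$ in $[n_1,n_1+u]$, if there is one. In that case, accept if and only if $b(n)>2^{u-b(n)}$, which is again a comparison with a short integer. If there is no such jump, every later jump has $b(n)\ge b(n_1)+u>u$, and we accept.

The procedure makes $O(\log\ell)$ calls to $\varphi$ and stores a constant number of $O(\log\ell)$-bit integers. ■
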